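# On the Minimal Number of Equations for the Principal Minors of a Complex Symmetric Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint entropies of $n$ scalar Gaussian random variables are, up to normalization, the logarithms of the principal minors of their covariance matrix. Shadbakht and Hassibi characterized these minors by $2^n-1-\frac{n(n+1)}{2}$ equations, under a hypothesis that excludes every conditional independence. We ask how many equations are needed without that hypothesis. We count over the complex numbers, where equations cannot be merged into a sum of squares. For $n\ge3$ we prove that the set of principal minor vectors of complex symmetric $n\times n$ matrices is the zero set of $2^n-2n-1$ explicit integer polynomials, and of no smaller number of polynomials. We also find the exact number of holomorphic equations needed near each point. At a covariance matrix this number depends only on how the variables split into independent groups. Finally, we show that the projective closure needs at least $2^n-7$ homogeneous equations, which is within six of the general upper bound.

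## I. Introduction

A basic problem of information theory is to describe the possible joint entropies of $n$ random variables. For Gaussian variables it is a problem about determinants. Let $X_1,\dots,X_n$ be scalar and jointly Gaussian with positive definite covariance matrix $R$. For nonempty $S\subseteq[n]=\{1,\dots,n\}$, let $R_S$ be the corresponding principal submatrix. The differential entropy of $X_S$ is $\frac12g_S+\frac{|S|}{2}\log2\pi e$, where

$$g_S=\log\det R_S .$$

As in [1], we call $g$ the entropy vector. It has $M=2^n-1$ entries, so a count of parameters suggests that it obeys

$$K_n=2^n-1-\frac{n(n+1)}2$$

relations.

Shadbakht and Hassibi [1, Sec. V], refining work of Holtz and Sturmfels [2], gave exactly $K_n$ equations that decide whether a real vector $(A_S)$ consists of the principal minors of a symmetric matrix. With $A_\emptyset=1$, their theorem assumes that

$$A_S\,A_{S\cup\{i,j\}}<A_{S\cup\{i\}}\,A_{S\cup\{j\}}\qquad\text{for all $S$ and all distinct } i,j\notin S. \tag{1}$$

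For Gaussians, (1) says that every $I(X_i;X_j\mid X_S)$ is positive. It therefore leaves out independent variables, Markov chains, and every graphical model with a missing edge. Is this only a limitation of those particular equations, or does independence really cost more equations? If it does, how many?

Over the reals any system can be replaced by one sum of squares, so we pose the question over $\mathbb C$. Let $\mathcal Z_n\subseteq\mathbb C^M$ be the set of principal minor vectors of complex symmetric $n\times n$ matrices. Let $\nu_n$ be the least number of polynomials whose common zero set is $\mathcal Z_n$. This number is called the *arithmetical rank*.

It also has a meaning for covariance matrices alone, because these are Zariski dense. By the Nullstellensatz, $\nu_n$ is the least number of polynomial identities among their principal minors that imply all the others, in the sense that every identity has a power in the ideal they generate.

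Our main result is that for $n\ge3$

$$\nu_n=2^n-2n-1=K_n+\frac{n(n-3)}2 .$$

Thus the parameter count is too small for every $n\ge4$. A local version of the result identifies the cause. For $n\ge4$, the count $K_n$ suffices near a given Gaussian law exactly when its variables do not split into two independent groups. Other conditional independences cost nothing.

Section II reviews earlier work and the tools we need. Section III gives seven equations for $n=4$. Section IV states and proves the general results. Section V treats homogeneous equations, and Section VI concludes. A topological lemma is proved in the Appendix.

## II. Some Known Results

Holtz and Sturmfels [2] showed that $\mathcal Z_3$ is the zero set of Cayley's $2\times2\times2$ hyperdeterminant. Oeding [3] proved that $\mathcal Z_n$ and its projective closure are cut out by $\binom n35^{n-3}$ quartics. Al Ahmadieh and Vinzant [4] extended this characterization to almost all unique factorization domains. These results need no hypothesis such as (1), but they aim at low degree and use many equations.

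By a theorem of Eisenbud and Evans [5], any nonempty algebraic set in affine or projective $M$-space is an intersection of $M$ hypersurfaces. Together with a dimension count this gives $K_n\le\nu_n\le2^n-1$. We know of no sharper bounds in the literature for $n\ge4$.

Exact arithmetical ranks are known for determinantal varieties. Bruns and Schwänzl [6] treated general matrices of bounded rank, and Barile [7] treated symmetric and alternating ones. In particular, the complex symmetric $k\times k$ matrices of rank at most one, which form the quotient $\mathbb C^k/\pm1$, need $\binom{k+1}2-2$ equations for $k\ge2$ [7]. We follow these papers in obtaining lower bounds from the topology of the complement. Adding equations along the levels of a partial order, as we do for the upper bound, is a device of Schmitt and Vogel [8]. The work specific to principal minors lies in finding the levels and equations for which the two bounds meet.

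We use the cycle-sum coordinates of Lin and Sturmfels [9]. For a symmetric matrix $R=(r_{ij})$ put

$$\phi_S(R)=\sum_\sigma\prod_{i\in S}r_{i\sigma(i)},$$

where $\sigma$ runs over the permutations of $S$ that consist of a single cycle. Thus $\phi_i=r_{ii}$ and $\phi_{ij}=r_{ij}^2$. For $|S|\ge3$, the sum $\phi_S$ is twice the total weight of the undirected Hamiltonian cycles on $S$. Define coordinates $c_S$ on $\mathbb C^M$ by

$$A_S=\sum_{\pi}(-1)^{|S|-|\pi|}\prod_{T\in\pi}c_T, \tag{2}$$

where $\pi$ runs over the set partitions of $S$. This change of coordinates is triangular, and its inverse is also given by integer polynomials. For example,

$$c_{ij}=A_iA_j-A_{ij},\qquad c_{ijk}=A_{ijk}-A_iA_{jk}-A_jA_{ik}-A_kA_{ij}+2A_iA_jA_k .$$

The cycle expansion of the determinant shows that $A$ is the vector of principal minors of $R$ if and only if $c=\phi(R)$. From now on we regard $\mathcal Z_n$ as the image of $\phi$.

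The *graph* of $R$ has vertex set $[n]$ and an edge $ij$ whenever $i\ne j$ and $r_{ij}\ne0$. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$. The first lemma goes back to Engel and Schneider [10].

**Lemma 1 (Fibers).** *We have $\phi(R)=\phi(R')$ if and only if $R'=DRD$ for a sign matrix $D$. The set $\mathcal Z_n$ is algebraic, and $\phi$ identifies it homeomorphically with the quotient of the symmetric matrices by this action.*

*Proof.* Clearly $\phi(DRD)=\phi(R)$. Suppose $\phi(R)=\phi(R')$. Then the diagonals agree, and $r'_{ij}=s_{ij}r_{ij}$ with $s_{ij}=\pm1$. If $T$ is the vertex set of a chordless cycle in the graph, then $\phi_T$ is twice the weight of that cycle, so the $s_{ij}$ multiply to $1$ along it. Splitting along chords gives the same for every cycle. Hence there are signs $\epsilon_i$ with $s_{ij}=\epsilon_i\epsilon_j$ on all edges.

Each entry of $R$ is integral over the coordinates of $\phi(R)$. So $\phi$ is finite and hence proper, which gives the remaining claims. ∎

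The next lemma is a form of the nondegeneracy of the Fisher information of an irreducible determinantal point process [11].

**Lemma 2 (Smooth points).** *Suppose the graph of $R^0$ is connected. Then $\mathcal Z_n$ is a submanifold of codimension $K_n$ near $\phi(R^0)$, and $\phi$ maps a neighborhood of $R^0$ biholomorphically onto a neighborhood of $\phi(R^0)$ in $\mathcal Z_n$.*

*Proof.* By Lemma 1, $\phi$ is an open map onto $\mathcal Z_n$. It therefore suffices to show that its derivative at $R^0$ is injective. Let $(x_{ij})$ lie in the kernel. The coordinates $\phi_i$ and $\phi_{ij}$ show that $x$ vanishes on the diagonal and on the edges.

For a non-edge $ij$, let $S$ be the vertex set of a shortest path from $i$ to $j$. This path is the only Hamiltonian path on $S$ with nonzero weight. So the derivative of $\phi_S$ is $2x_{ij}$ times that weight, and $x_{ij}=0$. ∎

We write $H_c^*$ for cohomology with compact supports.

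**Lemma 3 (Stein covers).** *If a complex manifold $U$ of dimension $M$ is a union of $\rho$ Stein open sets, then $H^j_c(U;\mathbb F)=0$ for all $j\le M-\rho$ and every field $\mathbb F$.*

*Proof.* A Stein manifold of dimension $M$ has no homology above degree $M$ [12], and finite intersections of Stein open sets are Stein. The Mayer–Vietoris sequence gives $H_i(U;\mathbb F)=0$ for $i\ge M+\rho$. Now apply Poincaré duality. ∎

## III. Equations for 3 and 4 Variables

For $n=3$ the hyperdeterminant reads $c_{123}^2=4c_{12}c_{13}c_{23}$, and $\nu_3=1$.

For $n=4$ the five equations of [1] do need a hypothesis. Take $A_{234}=A_{1234}=2$ and all other $A_S=1$. Then every $c_{ij}$ and $c_{1jk}$ is zero, and the five equations hold once denominators are cleared. But $c_{234}=1$, so no symmetric matrix has these minors.

To state a system that works everywhere, put

$$\Pi=\prod_{i<j}c_{ij},\qquad \Theta=c_{123}c_{124}c_{134}c_{234},$$

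$$p_1=c_{13}c_{14}c_{23}c_{24},\qquad p_2=c_{12}c_{14}c_{23}c_{34},\qquad p_3=c_{12}c_{13}c_{24}c_{34}.$$

For $\{i,j,k,l\}=[4]$ put

$$\Delta_i=2c_{ij}c_{ik}c_{il}c_{1234}-c_{ik}c_{il}c_{ijk}c_{ijl}-c_{ij}c_{il}c_{ijk}c_{ikl}-c_{ij}c_{ik}c_{ijl}c_{ikl}.$$

**Theorem 1 (Seven equations for $n=4$).** *A vector $c\in\mathbb C^{15}$ lies in $\mathcal Z_4$ if and only if*

$$c_{ijk}^2=4c_{ij}c_{ik}c_{jk}\quad\text{for the four triples } ijk, \tag{3}$$

$$(\Theta+16\Pi)\Delta_1+\Theta-16\Pi=0, \tag{4}$$

$$\sum_{k<l}\frac{\Pi}{c_{kl}}\,\Delta_{\min([4]\setminus\{k,l\})}=0, \tag{5}$$

$$\big(c_{1234}^2-4(p_1+p_2+p_3)\big)^2=64\,(\Pi c_{1234}+p_1p_2+p_1p_3+p_2p_3). \tag{6}$$

*Here $\Pi/c_{kl}$ denotes the product of the other five factors.*

*Proof.* Let $t_1,t_2,t_3$ be the weights of the three 4-cycles of a matrix $R$, so that $\phi_{1234}(R)=2(t_1+t_2+t_3)$. Suppose that $\phi_S(R)=c_S$ for $|S|\le3$. Then $c_{ijk}c_{ijl}$ is $4c_{ij}$ times the weight of the 4-cycle that avoids $ij$. Hence

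$$\Delta_i=2c_{ij}c_{ik}c_{il}\,\big(c_{1234}-\phi_{1234}(R)\big). \tag{7}$$

a) *Necessity.* If $c=\phi(R)$, then (3) holds, $\Theta=16\Pi$, and every $\Delta_i$ vanishes. This gives (4) and (5). For (6), square the identity $c_{1234}^2-4\sum_ap_a=8\sum_{a<b}t_at_b$ and use $t_1t_2t_3=\Pi$.

b) *Sufficiency.* Choose $R$ with $r_{ii}=c_i$ and $r_{ij}^2=c_{ij}$. By (3), $\phi_{ijk}(R)=\pm c_{ijk}$.

Suppose the graph of $R$ has six edges. Choose the signs of $r_{23},r_{24},r_{34}$ to match the three triples that contain $1$. If the fourth triple had the wrong sign, then $\Theta=-16\Pi$, contradicting (4). So all triples match, (4) gives $\Delta_1=0$, and (7) gives $c=\phi(R)$.

Suppose only the edge $kl$ is missing, and let $i<j$ be the other two vertices. Choose the signs of $r_{ik}$ and $r_{il}$ to match the two triangles. Then (5) reduces to $\Delta_i=0$, and (7) applies again.

With at most four edges the graph has at most one cycle, and (6) says that $c_{1234}=\pm\phi_{1234}(R)$. At most one $\phi_S(R)$ with $|S|\ge3$ is nonzero. Its sign can be corrected by negating one edge. ∎

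The next section shows that six equations are never enough.

## IV. Minimal Number of Equations for $n$ Variables

### A. Main Results

**Theorem 2 (Global number of equations).** *Let $n\ge3$. The set $\mathcal Z_n\subseteq\mathbb C^{2^n-1}$ is the common zero set of $2^n-2n-1$ polynomials with integer coefficients. It is not the common zero set of fewer complex polynomials.*

**Corollary 1.** *For $n\ge3$, a vector $g\in\mathbb R^{2^n-1}$ is the entropy vector of $n$ scalar jointly Gaussian random variables if and only if $g_{ij}\le g_i+g_j$ for all $i<j$ and the vector $A=e^g$ satisfies these $2^n-2n-1$ equations.*

*Proof.* Necessity is clear. Conversely, the equations give a complex symmetric matrix with principal minors $A$. Its diagonal is real and $r_{ij}^2=c_{ij}\ge0$, so it is real. Its principal minors are positive, so it is positive definite. ∎

For the local result, call the connected components of the graph of $R^0$ its *blocks*. For a covariance matrix, these form the finest partition of the variables into mutually independent groups. A *cross pair* is a pair of indices from different blocks.

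**Theorem 3 (Local number of equations).** *Let $n\ge3$, and let $R^0$ be a complex symmetric $n\times n$ matrix with $m$ blocks and $q$ cross pairs. The least number of holomorphic functions that define $\mathcal Z_n$ in some neighborhood of $\phi(R^0)$ is*

$$K_n\quad\text{if } m=1,\qquad\qquad K_n+q-m\quad\text{if } m\ge2 .$$

If $n\ge4$ and $m\ge2$, then $q>m$, so the parameter count fails. For a diagonal matrix we have $m=n$ and $q=\binom n2$, and the local number is $2^n-2n-1$.

The case $m=1$ follows from Lemma 2, since fewer than $K_n$ holomorphic functions cannot define a nonempty set of codimension $K_n$. For the rest of the section fix $R^0$ with blocks $B_1,\dots,B_m$ of sizes $n_1,\dots,n_m$, where $m\ge2$. Put $c^0=\phi(R^0)$.

### B. Proof of the Upper Bounds

The coordinates $c_{ij}$ determine the cross entries up to sign, and the number of signs that matter depends on which cross entries vanish. We write one function for each remaining coordinate and each value of this number. We then add these functions in a pattern that loses no information.

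We work near $c^0$ and shrink the neighborhood when necessary. For diagonal $R^0$ the construction will be global, and the reader may wish to keep that case in mind.

First require that $(c_S)_{S\subseteq B_a}$ lie in $\mathcal Z_{n_a}$ for every $a$. By Lemma 2, this defines a submanifold $\Sigma$ by means of $\sum_aK_{n_a}$ holomorphic equations. On $\Sigma$ there is a block diagonal symmetric matrix $b(c)$, depending holomorphically on these coordinates only, such that $b(c^0)=R^0$ and

$$\phi_S(b(c))=c_S\qquad\text{for every $S$ inside a block.}$$

Extend $b$ holomorphically to a neighborhood of $c^0$, keeping it block diagonal and symmetric.

Call $S$ *mixed* if $|S|\ge3$ and $S$ is not inside a block. The number of mixed sets is

$$J=M-\sum_a(2^{n_a}-1)-q=K_n-\sum_aK_{n_a}. \tag{8}$$

We regard a set of cross pairs as a multigraph whose vertices are the blocks. A *circuit* is a cycle in this multigraph. In particular, two cross pairs that join the same two blocks form a circuit. The *nullity* of a set of cross pairs is the dimension of its cycle space over $\mathbb F_2$. It is at most $L=q-m+1$, and $L\ge1$ because $n\ge3$. For a circuit $\gamma$, write $r^\gamma=\prod_{ij\in\gamma}r_{ij}$.

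We next choose coordinates from which the sign of $r^\gamma$ can be read. A *type* $\tau$ consists of at least two blocks and an unordered pair of *marks* in each. The two marks in a block may coincide, but if there are only two blocks we require at least three distinct marks. Every circuit has a type, whose marks are the endpoints of its cross pairs.

For each type $\tau$, fix in each of its blocks a shortest path between the marks in the graph of $R^0$. The *test set* $T_\tau$ is the set of vertices on these paths. It is mixed. If $\gamma$ has type $\tau$, we write $T(\gamma)=T_\tau$. A *chord* of $\gamma$ is a cross pair outside $\gamma$ with both ends in $T(\gamma)$. For diagonal $R^0$, circuits are ordinary cycles, $T(\gamma)$ is the vertex set of $\gamma$, and chords have their usual meaning.

List the mixed sets as $S_1,\dots,S_J$. Put the test sets first, in order of nondecreasing size, and then the others in any order.

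**Lemma 4 (Test sets).**

1. *If $T_\sigma$ contains all the marks of $\tau$, then $\tau=\sigma$ or $|T_\tau|<|T_\sigma|$. In particular, different types have different test sets.*
2. *If $e$ is a chord of $\gamma$, there are circuits $\gamma_1,\gamma_2$ with union $\gamma\cup\{e\}$ and intersection $\{e\}$ whose test sets are smaller than $T(\gamma)$.*
3. *Let $S$ be mixed. The cross pairs in any term of $\phi_S$ form a nonempty edge-disjoint union of circuits. The terms whose cross pairs form exactly the circuit $\gamma$, of type $\tau$, sum to $u_{S,\tau}\,r^\gamma$. Here $u_{S,\tau}$ is a polynomial in the entries inside the blocks, and it depends only on $S$ and $\tau$. It is zero if $S$ precedes $T_\tau$, and $u_{T_\tau,\tau}(R^0)\ne0$.*

*Proof.* 1) Every block of $\tau$ is a block of $\sigma$. In such a block the marks of $\tau$ lie on the path chosen for $\sigma$. Their distance is at most the length of that path, with equality only if they are its ends. Now sum over the blocks.

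2) The circuit $\gamma$ and the chosen paths form an ordinary cycle on $T(\gamma)$, which $e$ splits into two shorter cycles. The ends of $e$ lie in different blocks, so each shorter cycle enters each of its blocks only once. Its cross pairs therefore form a circuit $\gamma_i$. Inside each block it joins the marks of $\gamma_i$ by a path in the graph of $R^0$. Hence its length is at least $|T(\gamma_i)|$.

3) A Hamiltonian cycle on $S$ uses some cross pair, and it uses an even number of them at each block. This gives the first claim.

Its cross pairs can form $\gamma$ only if $S$ meets exactly the blocks of $\tau$ and contains all the marks. In that case $u_{S,\tau}$ is twice the product, over those blocks $B$, of the total weight of the Hamiltonian paths on $S\cap B$ between the two marks. A one-vertex path has weight $1$. In all other cases $u_{S,\tau}=0$.

A set that precedes $T_\tau$ is a test set, so by part 1 it cannot contain all the marks of $\tau$. Finally, a shortest path is an induced path. For $S=T_\tau$, each factor at $R^0$ is therefore the nonzero weight of the chosen path. ∎

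We evaluate the $u_{S,\tau}$ at $b(c)$ and assume that no $u_{T_\tau,\tau}$ vanishes on our neighborhood.

Let $c\in\Sigma$. A *candidate* for $c$ is a symmetric matrix $R$ whose block diagonal part is $b(c)$ and whose cross entries satisfy $r_{ij}^2=c_{ij}$. Put

$$\delta_j(R)=c_{S_j}-\phi_{S_j}(R).$$

A candidate is a *$k$-witness* if $\delta_j(R)=0$ for all $j\le k$. Every candidate is a $0$-witness. By Lemma 1 applied to each block, $c\in\mathcal Z_n$ if and only if $c$ has a $J$-witness.

Let $\Gamma(c)$ be the set of cross pairs with $c_{ij}\ne0$. The *level* of $c$ is the larger of $1$ and the nullity of $\Gamma(c)$. Treating nullities $0$ and $1$ together saves one equation, which we need in order to meet the lower bound.

Below, $\prod_R$ denotes the product over the $2^q$ choices of signs for the cross entries of a candidate. Such a product of polynomials is even in each cross entry, so it involves these entries only through the $c_{ij}$, and does so polynomially.

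For level $1$, choose holomorphic functions $\lambda_{kj}$, $j<k$, such that

$$u_{S_k,\tau}+\sum_{j<k}\lambda_{kj}\,u_{S_j,\tau}=0\qquad\text{whenever $T_\tau$ precedes $S_k$.} \tag{9}$$

Take $\lambda_{kj}=0$ unless $S_j$ is a test set. Then (9) is a square triangular system with nonzero diagonal, by Lemma 4, so it has a unique solution. Define

$$F_{k,1}=\prod_R\Big(\delta_k(R)+\sum_{j<k}\lambda_{kj}\,\delta_j(R)\Big). \tag{10}$$

For $2\le\ell\le L$, let $\mathcal H_\ell$ be the family of unions of circuits that have nullity $\ell$. For $H\in\mathcal H_\ell$, let $\mathcal T(k,H)$ consist of the sets $T(\gamma)$ that precede $S_k$, where $\gamma\subseteq H$ is a circuit with no chord in $H$. Define

$$w_{k,H}(R)=\big(1+\delta_k(R)\big)\prod_{T\in\mathcal T(k,H)}\big(c_T+\phi_T(R)\big)\;-\prod_{T\in\mathcal T(k,H)}(2c_T),$$

$$F_{k,\ell}=\sum_{H\in\mathcal H_\ell}\Big(\prod_{ij\in H}c_{ij}\Big)\prod_Rw_{k,H}(R). \tag{11}$$

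**Lemma 5.** *Let $c\in\Sigma$, $1\le k\le J$ and $1\le\ell\le L$.*

1. *If $c$ has a $k$-witness, then $F_{k,\ell}(c)=0$.*
2. *If the level of $c$ is less than $\ell$, then $F_{k,\ell}(c)=0$.*
3. *If $c$ has level $\ell$ and has a $(k-1)$-witness but no $k$-witness, then $F_{k,\ell}(c)\ne0$.*

*Proof.* 1) A $k$-witness gives a zero factor in (10) and in each summand of (11).

2) Here $\ell\ge2$, and no member of $\mathcal H_\ell$ is contained in $\Gamma(c)$.

3) Let $R$ be a $(k-1)$-witness and let $R'$ be any candidate. By hypothesis, $\delta_k$ is nonzero at every $(k-1)$-witness. We show that the factor belonging to $R'$ is nonzero.

*Case $\ell=1$.* If $R'$ is a $(k-1)$-witness, its factor in (10) is $\delta_k(R')\ne0$. Suppose it is not. Then $\Gamma(c)$ contains a circuit $\gamma$, since otherwise every $\phi_{S_j}$ would vanish on every candidate. There is only one such circuit. Let $\tau$ be its type.

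By Lemma 4(3), $\phi_{S_j}(R)=v_j$ for all $j$, where $v_j=u_{S_j,\tau}r^\gamma$. Since $R'$ is not a $(k-1)$-witness, we must have $r'^\gamma=-r^\gamma$ and $v_j\ne0$ for some $j<k$. Hence $T_\tau$ precedes $S_k$, and $\delta_j(R')=2v_j$ for $j<k$. By (9), the factor of $R'$ equals

$$c_{S_k}+v_k+2\sum_{j<k}\lambda_{kj}v_j=c_{S_k}-v_k=\delta_k(R)\ne0 .$$

*Case $\ell\ge2$.* Let $H$ be the union of the circuits in $\Gamma(c)$. A member of $\mathcal H_\ell$ contained in $\Gamma(c)$ has the same cycle space as $\Gamma(c)$, so it equals $H$. Only the summand of $H$ survives in (11), and we must show that $w_{k,H}(R')\ne0$.

By Lemma 4(2), if a pair in $\Gamma(c)$ is a chord of a circuit of $H$, then it lies in $H$. So for $T=T(\gamma)\in\mathcal T(k,H)$, with $\gamma$ as in the definition and of type $\tau$, the only nonzero cross entries inside $T$ are those of $\gamma$. Lemma 4(3) gives

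$$c_T=\phi_T(R)=u_{T,\tau}r^\gamma\ne0,\qquad \phi_T(R')=u_{T,\tau}r'^\gamma=\pm c_T .$$

If the minus sign occurs for some $T$, then $w_{k,H}(R')=-\prod_T(2c_T)\ne0$.

Suppose all the signs are plus. We claim that $r'^\gamma=r^\gamma$ for every circuit $\gamma\subseteq H$ whose test set precedes $S_k$. This holds if $\gamma$ has no chord in $H$. If it has a chord $e\in H$, then Lemma 4(2) gives $c_e\,r^\gamma=r^{\gamma_1}r^{\gamma_2}$, and likewise for $R'$. The claim follows by induction on $|T(\gamma)|$.

Now let $j<k$. The cross pairs of a nonzero term of $\phi_{S_j}$ split into circuits $\gamma\subseteq H$ whose marks lie in $S_j$. Each $T(\gamma)$ comes no later than $S_j$. This follows from Lemma 4(1) if $S_j$ is a test set, and from the ordering otherwise. By the claim, $\phi_{S_j}(R')=\phi_{S_j}(R)$. Thus $R'$ is a $(k-1)$-witness, and

$$w_{k,H}(R')=\delta_k(R')\prod_T(2c_T)\ne0 .$$

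This completes the proof. ∎

*Proof of the upper bounds in Theorems 2 and 3.* Add the functions $F_{k,\ell}$ along diagonals:

$$E_s=\sum_{k-\ell=s}F_{k,\ell},\qquad 1-L\le s\le J-1. \tag{12}$$

By Lemma 5(1), every $E_s$ vanishes on $\mathcal Z_n$.

Let $c\in\Sigma\setminus\mathcal Z_n$ have level $\ell$, and let $k$ be the least index for which $c$ has no $k$-witness. Consider a term $F_{k',\ell'}$ of $E_{k-\ell}$. If $k'<k$, it vanishes at $c$ by Lemma 5(1). If $k'>k$, then $\ell'>\ell$, and it vanishes by Lemma 5(2). Hence $E_{k-\ell}(c)=F_{k,\ell}(c)\ne0$.

So the $J+L-1$ functions (12), together with the equations of $\Sigma$, define $\mathcal Z_n$ near $c^0$. By (8), their total number is $K_n+q-m$.

Now let $R^0$ be diagonal. Then $\Sigma=\mathbb C^M$ and $b(c)=\operatorname{diag}(c_1,\dots,c_n)$. The polynomial $u_{S,\tau}$ is $2$ for $S=T_\tau$ and $0$ otherwise, so every $\lambda_{kj}$ is zero. No restriction to a neighborhood is needed, and the $E_s$ are $2^n-2n-1$ integer polynomials in $c$. By (2), they are also integer polynomials in $A$. ∎

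### C. Proof of the Lower Bounds

Let $V\cong\mathbb C^q$ be the space of symmetric matrices supported on the cross pairs. Let $G$ be the group of sign matrices that are constant on each block and equal to $+1$ on $B_1$. It acts on $V$ by conjugation. Put $Q=V/G$.

**Lemma 6.** $H^m_c(Q;\mathbb F_2)\ne0$.

*Proof.* See the Appendix. ∎

Swartz [13] computed the mod 2 homology of quotients of spheres by groups of sign changes in terms of the Tutte polynomial, and the lemma can be deduced from his work. The Appendix gives a short direct proof.

*Proof of the lower bounds in Theorems 2 and 3.* Suppose that $\rho$ holomorphic functions define $\mathcal Z_n$ in a small open ball $\Omega$ around $c^0$. Add the equations $b(c)=R^0$. Their number is

$$d=\sum_a\binom{n_a+1}2=\binom{n+1}2-q .$$

By Lemma 1 applied to each block, the $\rho+d$ equations define the set $Y=\Omega\cap\phi(R^0+V)$.

A sign matrix fixes $R^0$ exactly when it is constant on each block. So Lemma 1 identifies $\phi(R^0+V)$ with $Q$, and it identifies $Y$ with an open neighborhood of the origin in $Q$.

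By Lemma 6, there is a relatively compact open set $Q'\subseteq Q$ for which $H^m_c(Q';\mathbb F_2)\to H^m_c(Q;\mathbb F_2)$ is nonzero. Dilations are homeomorphisms of $Q$, so we may assume that $Q'\subseteq Y$. The map then factors through $H^m_c(Y;\mathbb F_2)$, which is therefore nonzero.

Now consider the exact sequence

$$0=H_c^m(\Omega;\mathbb F_2)\longrightarrow H_c^m(Y;\mathbb F_2)\longrightarrow H_c^{m+1}(\Omega\setminus Y;\mathbb F_2).$$

Its last group must be nonzero. The set $\Omega\setminus Y$ is a union of $\rho+d$ sets of the form $\{f\ne0\}$, each of which is Stein. Lemma 3 gives $m+1>M-\rho-d$, that is,

$$\rho\ge M-d-m=K_n+q-m .$$

This proves Theorem 3. Global polynomial equations also define $\mathcal Z_n$ near the minors of the identity matrix, so the case $R^0=I$ proves Theorem 2. ∎

## V. Homogeneous Equations

Holtz and Sturmfels [2] and Oeding [3] treat $A_\emptyset$ as a further variable and study the closure $\overline{\mathcal Z}_n$ in $\mathbb P^M$. For $n\ge4$ this version needs strictly more equations than the affine one.

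**Theorem 4.** *For $n\ge3$, the least number of complex homogeneous polynomials that define $\overline{\mathcal Z}_n$ lies between $2^n-7$ and $2^n-1$.*

*Proof.* The upper bound is that of [5]. For the lower bound we use that $\overline{\mathcal Z}_n$ is the image of the Lagrangian Grassmannian $\Lambda=LG(n,2n)$ under projection to its $2^n$ principal Plücker coordinates [3], [14]. These coordinates have no common zero on $\Lambda$.

Where one of them is nonzero, $\Lambda$ is a copy of the symmetric matrices, and the projection is the principal minor map up to signs and a permutation of the coordinates. In each such chart, the symplectic matrices $\operatorname{diag}(D,D)$, with $D$ a sign matrix, act by conjugation. By Lemma 1, $\overline{\mathcal Z}_n$ is homeomorphic to the quotient of $\Lambda$ by this finite group.

The group lies in the connected group $Sp_{2n}(\mathbb C)$, so it acts trivially on cohomology. Hence $H^*(\overline{\mathcal Z}_n;\mathbb Q)=H^*(\Lambda;\mathbb Q)$. The Poincaré polynomial of $\Lambda$ is $\prod_{i=1}^n(1+t^{2i})$, so $H^6(\overline{\mathcal Z}_n;\mathbb Q)$ has dimension $2$.

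Restriction from $H^6(\mathbb P^M;\mathbb Q)$ is therefore not surjective, which forces $H^7_c(\mathbb P^M\setminus\overline{\mathcal Z}_n;\mathbb Q)\ne0$. If $\rho$ forms define $\overline{\mathcal Z}_n$, then its complement is a union of $\rho$ affine open sets. Lemma 3 gives $7>M-\rho$, so $\rho\ge2^n-7$. ∎

## VI. Discussions and Conclusions

For $n\ge3$, characterizing the principal minors of all complex symmetric matrices takes exactly $n(n-3)/2$ more equations than the number used in [1] under hypothesis (1). The full excess is already needed in any complex neighborhood of the minors of $n$ independent Gaussians. Theorem 3 allows arbitrary holomorphic equations, so passing from minors to entropies, or to any other holomorphic local coordinates, does not reduce it.

The obstruction comes from the freedom to negate one independent group of variables without changing the covariance matrix. It disappears over an algebraically closed field of characteristic $2$. There $\phi_S=0$ for $|S|\ge3$, and the $K_n$ equations $c_S=0$ suffice (compare [14]).

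Two questions remain open here. The polynomials (12) have very high degree, and we do not know how low the degrees of a system of $2^n-2n-1$ equations can be. We also do not know whether the lower bound $2^n-7$ of Theorem 4, which is attained for $n=3$, is attained for larger $n$.

## Appendix: Proof of Lemma 6

All cohomology has coefficients in $\mathbb F_2$. We find a closed copy of $\mathbb R^m$ in $Q$ and a class in $H_c^m(Q)$ whose restriction to it is nonzero. Write the elements of $G$ as $\epsilon=(\epsilon_1,\dots,\epsilon_m)$, with one sign for each block and $\epsilon_1=1$.

*An open set.* Write $V=V_2\oplus\dots\oplus V_m$, where $V_j$ consists of the entries that join $B_j$ to $B_1\cup\dots\cup B_{j-1}$. Let $W$ be the product of the unit spheres of the $V_j$. The group $G$ acts freely on $W$: if $j$ is the first index with $\epsilon_j=-1$, then $\epsilon$ acts on $V_j$ as $-1$. The points of $Q$ whose components in all the $V_j$ are nonzero form an open set

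$$O\cong\mathbb R_{>0}^{m-1}\times W/G .$$

The covering $W\to W/G$ and the character $\epsilon\mapsto\epsilon_m$ define a double cover of $W/G$, and hence a class $\alpha\in H^1(W/G)$.

*A closed set.* Choose distinct cross pairs $e_1,\dots,e_m$, where $e_j$ joins $B_{j-1}$ to $B_j$ for $j\ge2$, and $e_1$ joins $B_1$ to $B_m$. For $m=2$ this is possible because $n\ge3$. Let $P\subseteq V$ be the space of real matrices supported on these pairs, with coordinates $x_1,\dots,x_m$.

The group $G$ acts on $P$ as the group of all even sign changes. So $P/G$ consists of two closed orthants glued along their whole boundary. It is homeomorphic to $\mathbb R^m$, and it is closed in $Q$.

*Their intersection.* The set $P\cap W$ is given by $x_j=\pm1$ for $2\le j\le m-1$ and $x_1^2+x_m^2=1$. We can use $\epsilon_2,\dots,\epsilon_{m-1}$ to make $x_2=\dots=x_{m-1}=1$. The remaining element $(1,\dots,1,-1)$ acts on the circle by the antipodal map.

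Therefore $C=(P\cap W)/G$ is a circle in $W/G$, and one turn around it has monodromy $(1,\dots,1,-1)$. It follows that $\alpha$ restricts to the nonzero class of $H^1(C)$. Moreover,

$$O\cap(P/G)\cong\mathbb R_{>0}^{m-1}\times C .$$

Now consider the following commutative square. The horizontal maps are extensions by zero, and the vertical maps are restrictions to closed subsets.

$$\begin{array}{ccc}H^m_c(O)&\longrightarrow&H^m_c(Q)\\ \downarrow&&\downarrow\\ H^m_c\big(O\cap(P/G)\big)&\longrightarrow&H^m_c(P/G)\end{array}$$

By the Künneth formula, the left map is the restriction $H^1(W/G)\to H^1(C)$, which is nonzero. The bottom map is an isomorphism, because $O\cap(P/G)$ is a nonempty connected open subset of the connected $m$-manifold $P/G$. The composite is therefore nonzero, and so $H^m_c(Q)\ne0$. ∎

## References

[1] S. Shadbakht and B. Hassibi, "On the entropy region of Gaussian random variables," arXiv:1112.0061, 2011.

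[2] O. Holtz and B. Sturmfels, "Hyperdeterminantal relations among symmetric principal minors," *J. Algebra*, vol. 316, pp. 634–648, 2007.

[3] L. Oeding, "Set-theoretic defining equations of the variety of principal minors of symmetric matrices," *Algebra Number Theory*, vol. 5, pp. 75–109, 2011.

[4] A. Al Ahmadieh and C. Vinzant, "Characterizing principal minors of symmetric matrices via determinantal multiaffine polynomials," arXiv:2105.13444, 2021.

[5] D. Eisenbud and E. G. Evans, Jr., "Every algebraic set in $n$-space is the intersection of $n$ hypersurfaces," *Invent. Math.*, vol. 19, pp. 107–112, 1973.

[6] W. Bruns and R. Schwänzl, "The number of equations defining a determinantal variety," *Bull. London Math. Soc.*, vol. 22, pp. 439–445, 1990.

[7] M. Barile, "Arithmetical ranks of ideals associated to symmetric and alternating matrices," *J. Algebra*, vol. 176, pp. 59–82, 1995.

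[8] T. Schmitt and W. Vogel, "Note on set-theoretic intersections of subvarieties of projective space," *Math. Ann.*, vol. 245, pp. 247–253, 1979.

[9] S. Lin and B. Sturmfels, "Polynomial relations among principal minors of a $4\times4$-matrix," *J. Algebra*, vol. 322, pp. 4121–4131, 2009.

[10] G. M. Engel and H. Schneider, "Matrices diagonally similar to a symmetric matrix," *Linear Algebra Appl.*, vol. 29, pp. 131–138, 1980.

[11] V.-E. Brunel, A. Moitra, P. Rigollet, and J. Urschel, "Maximum likelihood estimation of determinantal point processes," arXiv:1701.06501, 2017.

[12] A. Andreotti and T. Frankel, "The Lefschetz theorem on hyperplane sections," *Ann. of Math.*, vol. 69, pp. 713–717, 1959.

[13] E. Swartz, "Matroids and quotients of spheres," *Math. Z.*, vol. 241, pp. 247–269, 2002.

[14] B. van Geemen and A. Marrani, "Lagrangian Grassmannians and spinor varieties in characteristic two," arXiv:1903.01228, 2019.
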